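\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\MM}{\mathbb M}
\newcommand{\FF}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\WW}{\mathbb W}
\newcommand{\cU}{\mathcal U}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\sY}{\mathscr Y}
\newcommand{\sR}{\mathscr R}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf Linear Sections and Size of the Admissible Set in Linear-Quadratic Control with Partial Observation}
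\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Consider a partially observed linear system with bounded deterministic coefficients and nondegenerate observation noise. A control is admissible if it is adapted to the observation that it produces. We determine how far the admissible set is from a linear space. If every time is followed by an interval during which new inputs do not reach the observation, the set is a closed linear space. Otherwise (for constant coefficients, whenever the transfer function is nonzero) two things happen. First, the sections of the admissible set by closed affine subspaces through any given admissible control are, up to isomorphism, exactly the $G_\delta$ subsets of separable Hilbert spaces that contain the origin. Second, the admissible set is Haar null in its closed linear span, although it is residual there. For the same systems, the gains at which a bounded continuous path-dependent output feedback has a strong solution can form any $G_\delta$ set containing zero, and almost every such feedback, in the sense of prevalence, has no strong solution.

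\medskip
\noindent{\bf Key words.}
partial observation, admissible control, strong solution, Tsirelson's equation, Haar null set, prevalence.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.}
93E20, 93E11, 60H10, 49N30, 28C20.

\section{Introduction}

Let $W$ and $W'$ be independent standard Brownian motions in $\R^d$ and $\R^k$ on a complete probability space $(\Omega,\mathscr F,\PP)$, and let $\FF$ be their augmented filtration. Denote by $\cU$ the Hilbert space of $\R^m$-valued $\FF$-progressive processes with $\|u\|^2=\E\int_0^T|u(t)|^2dt<\infty$. A control $u\in\cU$ produces a state $X^u$ in $\R^n$ and an observation $Y^u$ in $\R^d$ through
\begin{equation}\label{system}
\left\{\begin{aligned}
dX^u&=(AX^u+Bu+a)\,dt+C\,dW+D\,dW', & X^u(0)&=x,\\
dY^u&=(HX^u+h)\,dt+K\,dW, & Y^u(0)&=0.
\end{aligned}\right.
\end{equation}
Here $x\in\R^n$, the coefficients are bounded deterministic functions of time, and $K$ has a bounded inverse. With $\sY^u$ the augmented filtration of $Y^u$, put
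$$
\Uad=\{u\in\cU: u\text{ is $\sY^u$-progressive}\},\qquad
\cU_0=\{u\in\cU: u\text{ is $\sY^0$-progressive}\}.
$$
The elements of $\Uad$ are the {\it admissible} controls.

Sun and Xiong \cite{SX} minimize a quadratic cost over $\Uad$. They point out that this set loses its linear structure, which obstructs the variational method, and that membership in it is hard to test. They get around the obstacle by an orthogonal decomposition of the state. Our subject is the obstacle itself.

\medskip
\noindent{\bf Problem (S).}
Let $\bar u$ be admissible. Which sets arise as $\{\lambda\in\R:\bar u+\lambda v\in\Uad\}$ with $v\in\cU$, and which arise when the line is replaced by a closed affine subspace? Is a randomly perturbed control admissible?

\medskip
The control literature provides sufficient conditions for admissibility. They cover linear, Lipschitz and delayed feedback (Wonham \cite{Wonham}, Lindquist \cite{Lindquist}, Fleming and Rishel \cite{FR}) and loops that are well posed for every sample path (Georgiou and Lindquist \cite{GL}). It is also classical that $\Uad\cap\cU_0$ is dense in $\cU_0$; see Bensoussan \cite{Bensoussan}. On the negative side stands Tsirelson's equation without a strong solution \cite{Tsirelson}. Bene\v s \cite{Benes} drew consequences of it for filtering and control, and Yor \cite{Yor} analyzed its discrete-time form. \"Ust\"unel characterized invertibility of an adapted shift of Brownian motion by an entropy identity \cite{Ustunel}, and proved invertibility along one-parameter families under regularity assumptions in the sense of Malliavin \cite{Ustunel2}. Finally, strong solvability is known to be generic in the sense of Baire category for several classes of equations; see Heunis \cite{Heunis} and Alibert and Bahlali \cite{AB}. We know of no earlier description of the parameter sets that can occur, and of no result on the size of $\Uad$ in the sense of measure.

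We solve Problem (S) for all systems \eqref{system}. The answer depends on one condition, called (R) below: at some time, the control reaches the observation without delay. If (R) fails, then $\Uad=\cU_0$. If (R) holds, we prove the following.
\begin{itemize}
\item Every $G_\delta$ set containing the origin, in finite or infinite dimension, occurs as a section of $\Uad$ through every admissible control. No other set occurs.
\item The set $\Uad$ is Haar null in $\cU_0$: a single random perturbation makes any given control in $\cU_0$ inadmissible with probability one.
\item Corresponding statements hold for strong solvability under bounded continuous path-dependent output feedback, with finite-dimensional sections. In this class Tsirelson's phenomenon is exceptional in category but typical in measure.
\end{itemize}

Both constructions use Tsirelson's device of time intervals accumulating from the right, each passing a label to the next. For the sections, we arrange that the observer can recover the labels exactly when a sequence of random maps coalesces, as in coupling from the past \cite{PW}. The maps are the locality-sensitive hash functions of Datar, Immorlica, Indyk and Mirrokni \cite{DIIM}, and we also borrow their amplification by concatenation and repetition. For Haar nullity, the labels are sent through a random code that allows a proposed label to be checked, whatever fixed control is added. This is in the spirit of the identification codes of Ahlswede and Dueck \cite{AD}.

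Section \ref{sec:pre} contains the assumptions and a reduction to Wiener space, and Section \ref{sec:main} states the results. Section \ref{sec:filtration} treats the observation filtration and feedback laws. The two constructions occupy Sections \ref{sec:sections} and \ref{sec:random}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

Controls that agree $dt\times d\PP$-a.e.\ are identified, and $\sigma$-fields are completed. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $(\cdot,\cdot)$ for that of $L^2(0,T)$, and $\|\cdot\|_r$ for the norm of $L^r(0,T)$. The integer part $\lfloor\cdot\rfloor$ acts on vectors componentwise.

Let $\WW$ be the space of continuous paths $p:[0,T]\to\R^d$ with $p(0)=0$, with the uniform norm and Wiener measure $\PP_0$. The restriction of $p$ to $[0,t]$ is $p|_t$. For $\ell\in L^2(0,T;\R^d)$, we let $p[\ell]$ be a Borel version of the Wiener integral $\int_0^T\langle\ell,dp\rangle$.

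A Borel map $f:[0,T]\times\WW\to\R^m$ is {\it nonanticipative} if $f(t,p)=f(t,p(\cdot\wedge t))$. We abbreviate $f(\cdot,p)$ to $f(p)$. Let $\cC$ be the Banach space of bounded continuous nonanticipative maps, with the supremum norm. If $Y$ is a $\WW$-valued process, the processes $f(Y)$, $f\in\cC$, are dense among the square-integrable processes that are progressive for the augmented filtration of $Y$. Indeed, it suffices to use sums of terms $\rho(t)F(Y|_r)$ with $F$ bounded and continuous and with $\rho$ continuous and zero on $[0,r]$. By passing to an a.e.\ limit, each such process equals $f(Y)$ for some nonanticipative $f$.

The first two assumptions are those of \cite{SX} and are always in force.

\medskip
\noindent{\bf (A1)} The functions $A,B,a,C,D,H,h,K$ are deterministic, measurable and bounded on $[0,T]$.

\smallskip
\noindent{\bf (A2)} The $d\times d$ matrix $K(t)$ is invertible for a.e.\ $t$, with bounded inverse.

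\medskip
The following condition is imposed only where stated.

\medskip
\noindent{\bf (R)} There is $s\in[0,T)$ such that for every $t\in(s,T]$ one can find a deterministic $u\in L^2(s,t;\R^m)$ for which the solution of $\dot z=Az+Bu$, $z(s)=0$, satisfies $Hz\ne0$ in $L^2(s,t)$.

\medskip
For constant $A,B,H$, condition (R) says that $HA^iB\ne0$ for some $0\le i<n$.

A Borel subset $\mathcal N$ of a Banach space is {\it Haar null}, or {\it shy}, if some compactly supported Borel probability measure vanishes on all translates of $\mathcal N$. Its complement is then called {\it prevalent} \cite{Christensen,HSY}. In finite dimension the Haar null sets are the Lebesgue null Borel sets.

We need F\"ollmer's entropy bound, in the form given in \cite[Proposition 1]{Lehec}.

\begin{lemma}\label{lem:entropy}
Let $\beta$ be a $d$-dimensional Brownian motion in some filtration and let $\vartheta$ be progressive. The relative entropy of the law of $\beta+\int_0^\cdot\vartheta\,dt$ with respect to $\PP_0$ is at most $\frac12\E\int_0^T|\vartheta|^2dt$.
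\end{lemma}

Let $L$ be the Kalman--Bucy gain of \eqref{system} for $u=0$, which is deterministic and bounded, and put $\cA=A-LH$. For any $u\in\cU$, feed $Y^u$ into the filter of the uncontrolled system:
\begin{equation}\label{filter}
\left\{\begin{aligned}
d\check X^u&=(A\check X^u+a)\,dt+LK\,dV^u, & \check X^u(0)&=x,\\
K\,dV^u&=dY^u-(H\check X^u+h)\,dt, & V^u(0)&=0.
\end{aligned}\right.
\end{equation}
These linear equations determine $V^u|_t$ from $Y^u|_t$ and conversely. The process $V:=V^0$ is the normalized innovation of $Y^0$, so it is a standard Brownian motion generating $\sY^0$. The difference $z=(X^u-\check X^u)-(X^0-\check X^0)$ solves $\dot z=\cA z+Bu$, $z(0)=0$. Consequently
\begin{equation}\label{shift}
V^u=V+\int_0^\cdot\Gamma u\,dt,\qquad \Gamma u:=K^{-1}Hz.
\end{equation}
The deterministic linear operator $\Gamma$ is causal and is bounded on $L^2$ and on $L^\infty$. For $u\in\cU_0$, Lemma \ref{lem:entropy} shows that the law of $V^u$ is absolutely continuous with respect to $\PP_0$, and $V^u[\ell]=V[\ell]+(\ell,\Gamma u)$.

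\begin{lemma}\label{lem:criterion}
A control $u\in\cU_0$ is admissible if and only if, for every $t$, the path $V|_t$ is a.s.\ a Borel function of $V^u|_t$.
\end{lemma}

\begin{proof}
If $u$ is admissible, then $u=f(V^u)$ with $f$ nonanticipative, and \eqref{shift} expresses $V|_t$ through $V^u|_t$. Conversely, the condition gives $\sY^0\subset\sY^u$.
\end{proof}

Condition (R) enters the constructions only through the next lemma.

\begin{lemma}\label{lem:slots}
Let {\rm(R)} hold. There are times $T=\tau_1>\tau_2>\cdots$ decreasing to $s$ such that each interval $J=(\tau_{i+1},\tau_i)$, called a slot, has the following properties.
\begin{enumerate}
\item[\rm(a)] There is $e\in C_c^\infty(J;\R^m)$ such that $\Gamma e$ is nonzero and vanishes off $J$.
\item[\rm(b)] There is $\ell\in L^2(J;\R^d)$ such that $\Gamma^*\ell$ is nonzero and vanishes off $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
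Write $\Gamma_J=1_J\Gamma1_J$. The equations $\dot z=Az+Bu$ and $\dot z=\cA z+Bu$ coincide along solutions with $Hz=0$. Hence (R) says exactly that $\Gamma_{(s,t)}\ne0$ for all $t>s$. Since $\Gamma_{(r,t)}\to\Gamma_{(s,t)}$ strongly as $r\downarrow s$, there are adjacent intervals accumulating at $s$ on each of which the compression of $\Gamma$ is nonzero. Join them in groups of $n+1$. For each resulting interval $J$, the operator $\Gamma_J$ is block triangular with $n+1$ nonzero diagonal blocks, so its rank exceeds $n$.

Therefore $\Gamma_J$ does not vanish on the subspace of $C_c^\infty(J;\R^m)$ defined by the $n$ conditions that $z=0$ at the right end of $J$. This gives (a). For (b), note that $\Gamma^*\ell=B^\top\psi$, where $-\dot\psi=\cA^\top\psi+(K^{-1}H)^\top\ell$ and $\psi(T)=0$. Apply the same reasoning to $\Gamma_J^*$, requiring $\psi=0$ at the left end of $J$.
\end{proof}

\section{Main results}\label{sec:main}

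We first identify the space in which $\Uad$ lies. This preparatory result is proved by familiar methods, and its density assertion is classical.

\begin{proposition}\label{prop:ambient}
Let {\rm(A1)--(A2)} hold. Then $\sY^u=\sY^0$ for every $u\in\Uad$, and $\Uad$ is a dense $G_\delta$ subset of $\cU_0$. If {\rm(R)} fails, then $\Uad=\cU_0$.
\end{proposition}

Thus every section of $\Uad$ is a $G_\delta$ set. Our first theorem says that under (R) there is no further restriction.

\begin{theorem}\label{thm:sections}
Let {\rm(A1)--(A2)} and {\rm(R)} hold. Let $\bar u\in\Uad$ and $0<\delta<1$, and let $S$ be a $G_\delta$ subset of a separable real Hilbert space $E$ with $0\in S$. There is a linear map $\lambda\mapsto v_\lambda$ from $E$ to $\cU_0$ such that
$$
(1-\delta)|\lambda|\le\|v_\lambda\|\le(1+\delta)|\lambda|
\qquad\text{and}\qquad
\{\lambda\in E:\bar u+v_\lambda\in\Uad\}=S.
$$
For $\bar u=0$ the map can be taken to be an isometry.
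\end{theorem}

For example, let $\bar u$ be the optimal control of \cite{SX}. Under (R), some line through $\bar u$ contains no other admissible control. On another line, $\bar u+\lambda v$ is admissible exactly when $\lambda$ is zero or irrational. On no line is it admissible exactly for rational $\lambda$, since the rationals are not a $G_\delta$ set.

By Proposition \ref{prop:ambient} and Baire's theorem, every element of $\cU_0$ is a sum of two admissible controls. In the sense of measure, however, $\Uad$ is small.

\begin{theorem}\label{thm:null}
Let {\rm(A1)--(A2)} and {\rm(R)} hold. Then $\Uad$ is Haar null in $\cU_0$. That is, there is a compactly supported probability measure $\mathfrak m$ on $\cU_0$ such that
$$
\mathfrak m\{v:u+v\in\Uad\}=0\qquad\text{for every }u\in\cU_0.
$$
\end{theorem}

Combining these results, with $S=\{0,1\}$ and $S=[0,1)$ in Theorem \ref{thm:sections}, gives a dichotomy.

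\begin{corollary}
Under {\rm(A1)--(A2)}, each of the following is equivalent to the failure of {\rm(R)}: $\Uad$ is a linear space; $\Uad$ is convex; $\Uad$ is closed; $\Uad$ is not Haar null in $\cU_0$.
\end{corollary}

We turn to feedback. Call $f\in\cC$ {\it realizable} if some $u\in\cU$ satisfies $u=f(Y^u)$, that is, if the closed-loop system has a strong solution.

\begin{theorem}\label{thm:feedback}
Let {\rm(A1)--(A2)} and {\rm(R)} hold.
\begin{enumerate}
\item[\rm(i)] The realizable laws form a dense $G_\delta$ subset of $\cC$.
\item[\rm(ii)] A set $S\subset\R^\nu$ has the form $\{\lambda:\lambda_1f_1+\dots+\lambda_\nu f_\nu\text{ is realizable}\}$ with $f_1,\dots,f_\nu\in\cC$ if and only if it is a $G_\delta$ set containing $0$.
\item[\rm(iii)] The realizable laws form a Haar null subset of $\cC$.
\end{enumerate}
\end{theorem}

Part (i) is of the same type as the results of \cite{Heunis,AB} and is included for contrast with (iii). The proofs also cover the setting of Tsirelson's example.

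\begin{corollary}\label{cor:sde}
Take $m=d$. Assertions {\rm(i)--(iii)} of Theorem \ref{thm:feedback} remain true if ``$f$ is realizable'' is taken to mean that $dY=f(t,Y)\,dt+dW$, $Y(0)=0$, has a solution adapted to $W$.
\end{corollary}

\section{The observation filtration}\label{sec:filtration}

\begin{proof}[\bf Proof of Proposition \ref{prop:ambient}]
{\it Step 1: $\sY^u=\sY^0$ for admissible $u$.} The argument is related to Cherny's derivation of pathwise uniqueness from strong existence and uniqueness in law \cite{Cherny}. Put $\beta^u=\int_0^\cdot K^{-1}dY^u$ and $\beta=\beta^0$. The process $X^0$ is Gaussian with bounded mean and covariance, so $K^{-1}(HX^0+h)$ satisfies Novikov's condition on short intervals. By \cite[Corollary 3.5.14]{KS} and Girsanov's theorem, $(\beta,W')$ is an $\FF$-Brownian motion under some $\QQ\sim\PP$. It generates $\FF$, because substituting $dW=d\beta-K^{-1}(HX^0+h)\,dt$ into \eqref{system} determines first $X^0$ and then $W$.

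Let $u\in\Uad$. Then $\beta^u=\beta+\int_0^\cdot\vartheta\,dt$, where $\vartheta=K^{-1}H(X^u-X^0)$ is a causal function of $u$, and hence a nonanticipative function of $\beta^u$. In particular $\sY^0\subset\sY^u$. Set
$$
\sigma_j=T\wedge\inf\Big\{t:\int_0^t|\vartheta|^2dr\ge j\Big\},\qquad
\beta_j=\beta+\int_0^{\cdot\wedge\sigma_j}\vartheta\,dt.
$$
Since $\beta_j=\beta^u$ on $[0,\sigma_j]$, the process $\vartheta1_{[0,\sigma_j]}$ is adapted to $\beta_j$. By Girsanov's theorem, $(\beta_j,W')$ is a Brownian motion under a measure $\QQ_j$ with
$$
\frac{d\QQ}{d\QQ_j}=\exp\Big(\int_0^{\sigma_j}\langle\vartheta,d\beta_j\rangle-\frac12\int_0^{\sigma_j}|\vartheta|^2dt\Big).
$$
This density is a function of $\beta_j$ alone, so $\beta_j$ and $W'$ are independent under $\QQ$ as well. Letting $j\to\infty$ shows that $\sY^u_T$ is $\QQ$-independent of $W'$. A bounded $\sY^u_t$-measurable variable $\zeta$ is a function of $(\beta|_t,W')$, and so
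$$
\zeta=\E_\QQ\big[\zeta\bigm|\beta|_t,W'\big]=\E_\QQ\big[\zeta\bigm|\beta|_t\big].
$$
Thus $\sY^u=\sY^0$, and $\Uad\subset\cU_0$.

{\it Step 2: $\Uad$ is a dense $G_\delta$.} For $f\in\cC$, the map $u\mapsto f(Y^u)$ is continuous on $\cU$ by dominated convergence. Hence
$$
\Uad=\bigcap_{j\ge1}\ \bigcup_{f\in\cC}\{u\in\cU:\|u-f(Y^u)\|<1/j\}
$$
is a $G_\delta$ set. Finite sums $\sum_i\zeta_i1_{(t_i,t_{i+1}]}$, with $\zeta_i$ a bounded function of $V|_{t_i}$, are dense in $\cU_0$. They satisfy the condition of Lemma \ref{lem:criterion}, by \eqref{shift} and induction on $i$.

{\it Step 3: the case where {\rm(R)} fails.} Let $u\in\cU_0$. By continuity of paths there is a largest $t_*$ such that the condition of Lemma \ref{lem:criterion} holds for all $t\le t_*$. If $t_*<T$, then $\Gamma_{(t_*,t')}=0$ for some $t'>t_*$. On $[0,t']$ we then have $\Gamma u=\Gamma(u1_{[0,t_*]})$, which is a function of $V|_{t_*}$. By \eqref{shift} the condition holds up to $t'$, a contradiction. So $u$ is admissible.
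\end{proof}

The next lemma reduces questions about feedback to questions about $\Uad$. It is a form of the known equivalence between left and right invertibility of adapted shifts; compare \cite{Ustunel}. Write $Y^u=Y^0+\cL u$, where $\cL$ is a deterministic causal linear operator, and put $\Theta_fp=p+\cL f(p)$.

\begin{lemma}\label{lem:dual}
A law $f\in\cC$ is realizable if and only if $-f(Y^0)\in\Uad$.
\end{lemma}

\begin{proof}
For bounded nonanticipative $g,g'$, call $(g,g')$ a {\it pair} if $g(Y^0)=g'(\Theta_gY^0)$ in $\cU$. In that case $q=\Theta_gY^0$ satisfies $\Theta_{-g'}q=Y^0$, and hence $g'(q)=g(\Theta_{-g'}q)$ a.s. By \eqref{filter}, \eqref{shift} and Girsanov's theorem for bounded drifts, the laws of $q$ and $Y^0$ are equivalent. So the last identity also holds with $Y^0$ in place of $q$, which says that $(-g',-g)$ is a pair.

If $u=f(Y^u)$, then $u$ is admissible, so $u=g(Y^0)$ for a bounded nonanticipative $g$ by Proposition \ref{prop:ambient}. Hence $f$ is realizable exactly when $(g,f)$ is a pair for some $g$. This holds exactly when $(-f,-g)$ is a pair for some $g$, that is, when $-f(Y^0)$ is admissible.
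\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:feedback}(i)]
The map $f\mapsto-f(Y^0)$ is continuous from $\cC$ to $\cU_0$, so the realizable laws form a $G_\delta$ set. Identify $\cC$ with the bounded continuous functions on the metric space of stopped paths $(t,p(\cdot\wedge t))$. By partitions of unity, the locally Lipschitz functions are dense in it. Let $f$ be one of them, and suppose that $\Theta_{-f}p=\Theta_{-f}p'$ on $[0,t]$. The stopped paths of $p$ and $p'$ form a compact set, on which $f$ is Lipschitz, so Gronwall's inequality gives $p|_t=p'|_t$. An injective Borel map between Polish spaces has a Borel inverse on its range. Lemmas \ref{lem:criterion} and \ref{lem:dual} now show that $f$ is realizable.
\end{proof}

\section{The linear sections}\label{sec:sections}

Assume (R). For independent standard normal variables $\zeta,\zeta'$, let
$$
\phi(r)=\E\big(1-r|\zeta-\zeta'|\big)^+,\qquad r\ge0.
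$$
This function is strictly decreasing, with values in $(0,1]$. We first describe an open set by the divergence of a series.

\begin{lemma}\label{lem:series}
Let $O\subset E$ be open, with $0\in O$. There are $\mu_j\in E$ and integers $N_j\ge1$, with $\mu_j=0$ for infinitely many $j$, such that
$$
\sum_{j\ge1}\phi(|\lambda-\mu_j|)^{N_j}=\infty\quad\Longleftrightarrow\quad\lambda\in O.
$$
\end{lemma}

\begin{proof}
Cover $O$ by a sequence of open balls, with centers $x_i$ and radii $r_i$, whose doubles lie in $O$. Include a ball centered at $0$, and list each ball infinitely often. Choose $n_i\ge1$ with $(\phi(2r_i)/\phi(r_i))^{n_i}\le2^{-i}$. Form the sequence $(\mu_j,N_j)$ from consecutive blocks, the $i$th of which repeats $(x_i,n_i)$ exactly $\lceil\phi(r_i)^{-n_i}\rceil$ times. This block contributes at least $1$ if $|\lambda-x_i|<r_i$, and at most $2^{1-i}$ if $\lambda\notin O$.
\end{proof}

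We now construct $v_\lambda$. Write $S=\bigcap_{\kappa\ge1}O_\kappa$ with $O_\kappa$ open, and take a sequence $(\mu_{\kappa,j},N_{\kappa,j})_j$ for each $O_\kappa$. Enumerate the pairs $(\kappa,j)$ so that $(\kappa,j)$ precedes $(\kappa,j+1)$. Going from right to left, assign to each pair an interval $I_{\kappa,j}$ made of $N_{\kappa,j}+1$ consecutive slots. We call this interval a {\it stage}. Its leftmost slot is {\it passive} and the others are {\it active}.

From now on $\kappa$ is suppressed, and sums and products without limits run over all stages. The stage $I_{j+1}$ lies to the left of $I_j$, and the right ends $t_j$ of the $I_j$ decrease to $s$.

On the $i$th active slot of $I_j$, take $e_{j,i}$ from Lemma \ref{lem:slots}(a) with $\|\Gamma e_{j,i}\|_2=1$. Choose $\eps_j>0$ with
\begin{equation}\label{eps}
\sum\eps_j^2\sum_{i=1}^{N_j}\|e_{j,i}\|_2^2<\infty.
\end{equation}
Since $\Gamma$ is bounded, $\sum N_j\eps_j^2<\infty$. In the $L^2$ space of the passive slot of $I_j$, choose unit vectors $\omega_{j,i}$ and linear isometric embeddings $\iota_{j,b,i}$ of $E$, for $i\le N_j$ and $b\in\ZZ^{N_{j+1}}$, so that all these vectors and ranges are mutually orthogonal. With $\Phi$ the standard normal distribution function, define on $(\WW,\PP_0)$ the $\R^{N_j}$-valued variables
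$$
\xi_j=\big(p[\Gamma e_{j,i}]\big)_i,\qquad
U_j=\big(\Phi(p[\omega_{j,i}])\big)_i,\qquad
G_j(b,\lambda)=\big(p[\iota_{j,b,i}\lambda]\big)_i.
$$
The {\it labels} $b_j\in\ZZ^{N_j}$ are given by
\begin{equation}\label{labels}
b_j=\big\lfloor\xi_j/\eps_j+G_j(b_{j+1},\mu_j)+U_j\big\rfloor.
\end{equation}
When $\mu_j=0$ the right side does not involve $b_{j+1}$. Each label is therefore defined by a finite recursion, and $b_j$ is a function of the increments of $p$ on $[s,t_j]$. Finally, put
\begin{equation}\label{vlambda}
c_j=\eps_jG_j(b_{j+1},\lambda),\qquad
F_\lambda(t,p)=\sum\ \sum_{i=1}^{N_j}c_{j,i}\,e_{j,i}(t).
\end{equation}
The labels do not depend on $\lambda$, so $F_\lambda$ is linear in $\lambda$. Its restriction to any slot is determined by the path before that slot.

\begin{proposition}\label{prop:decode}
Fix $\lambda\in E$, and let $q=p+\int_0^\cdot\Gamma F_\lambda(p)\,dt$ on $(\WW,\PP_0)$. There is a probability measure $\QQ\sim\PP_0$ such that the following holds for every $\kappa$.
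\begin{enumerate}
\item[\rm(i)] If $\lambda\in O_\kappa$, then each $b_j$ is a.s.\ a Borel function of $q|_{t_j}$.
\item[\rm(ii)] If $\lambda\notin O_\kappa$, then $\QQ(b_j=\beta_j(q))\to0$ for any Borel maps $\beta_j:\WW\to\ZZ^{N_j}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given the path before $I_j$, the vectors $\xi_j$ and $c_j$ are independent centered normal vectors, with covariances equal to $1$ and $\eps_j^2|\lambda|^2$ times the identity. Hence the variables
$$
\varrho_j=\exp\big(-\langle c_j,\xi_j\rangle-\tfrac12|c_j|^2\big),
$$
taken over all stages, are independent with mean one. Moreover $\E\sqrt{\varrho_j}=\E e^{-|c_j|^2/8}\ge e^{-N_j\eps_j^2|\lambda|^2/8}$, so $\prod\E\sqrt{\varrho_j}>0$. By Kakutani's product theorem, $\varrho=\prod\varrho_j$ has mean one. It is the strictly positive Girsanov density of the drift $-\Gamma F_\lambda$. Under $\QQ=\varrho\,\PP_0$, the process $q$ is therefore a Brownian motion in the filtration of $p$.

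By Lemma \ref{lem:slots}(a), $\Gamma F_\lambda$ vanishes on the passive slots. So $U_j$ and $G_j$ are unchanged when they are computed from $q$ instead of $p$. Also $\eta_j:=(q[\Gamma e_{j,i}])_i=\xi_j+c_j$. Thus \eqref{labels} becomes
$$
b_j=\Psi_j(b_{j+1}),\qquad
\Psi_j(b):=\big\lfloor\eta_j/\eps_j+G_j(b,\mu_j-\lambda)+U_j\big\rfloor.
$$
The random map $\Psi_j$ is a function of the increments of $q$ on $I_j$. Under $\QQ$ it is independent of everything before $I_j$.

If $U$ is uniform on $[0,1]$, then $\lfloor r+U\rfloor=\lfloor r'+U\rfloor$ with probability $(1-|r-r'|)^+$. It follows that, for $b\ne b'$,
$$
\QQ\big(\Psi_j(b)=\Psi_j(b')\big)=\pi_j:=\phi(|\lambda-\mu_j|)^{N_j}.
$$
For $l>j$, the composition $\Psi_{j,l}=\Psi_j\circ\dots\circ\Psi_{l-1}$ consequently satisfies
\begin{equation}\label{coalesce}
\QQ\big(\Psi_{j,l}(b)\ne\Psi_{j,l}(b')\big)=\prod_{i=j}^{l-1}(1-\pi_i),\qquad b\ne b'.
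\end{equation}
It is independent of $b_l$, and $b_j=\Psi_{j,l}(b_l)$.

(i) Here $\sum_{i\ge1}\pi_i=\infty$. By \eqref{coalesce}, $\QQ(\Psi_{j,l}(0)\ne b_j)\to0$ as $l\to\infty$. Each $\Psi_{j,l}(0)$ is a function of $q|_{t_j}$.

(ii) Here $\sum_{i\ge1}\pi_i<\infty$. Let $\sR_l$ be generated by $q|_s$ and the increments of $q$ after $t_l$. These $\sigma$-fields increase to $\sigma(q)$.

The label $b_l$ is $\QQ$-independent of $\sR_l$. Indeed, it is independent of the increments of $q$ after $t_l$. These increments, $b_l$ and $\varrho$ are all functions of the increments of $p$ after $s$, while $q|_s=p|_s$.

Let $\rho_l$ be the $\QQ$-law of $b_l$. Its atoms are at most $\eps_l$, because $\eta_l$ is standard normal and independent of $(b_{l+1},G_l,U_l)$. If $\beta$ is $\sR_l$-measurable, then Jensen's inequality and \eqref{coalesce} give
\begin{align*}
\QQ(b_j=\beta)^2
&\le\E_\QQ\Big[\rho_l\big(\Psi_{j,l}^{-1}\{\beta\}\big)^2\Big]\\
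&\le\sum_{b,b'}\rho_l(b)\rho_l(b')\,\QQ\big(\Psi_{j,l}(b)=\Psi_{j,l}(b')\big)
\le\eps_l+\sum_{i\ge j}\pi_i.
\end{align*}
As $l\to\infty$, the variable $\beta_j(q)$ is a limit in probability of $\ZZ^{N_j}$-valued $\sR_l$-measurable variables. Hence $\QQ(b_j=\beta_j(q))^2\le\sum_{i\ge j}\pi_i$, which tends to $0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sections}]
Discard finitely many slots, so that $\E\int_s^{\tau_1}|\Gamma\bar u|^2dt\le\delta^2$, and normalize the sum in \eqref{eps} to be $1$. By Proposition \ref{prop:ambient}, $\bar u\in\cU_0$, so the law of $V^{\bar u}$ is absolutely continuous with respect to $\PP_0$. We may therefore evaluate the construction at $p=V^{\bar u}$. Set $v_\lambda=F_\lambda(V^{\bar u})$. Then $q=V^{\bar u+v_\lambda}$.

The $i$th component of $G_j(b_{j+1},\lambda)$ is
$$
V[\iota_{j,b,i}\lambda]+(\iota_{j,b,i}\lambda,\Gamma\bar u),\qquad\text{evaluated at }b=b_{j+1}.
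$$
The first term has $L^2(\PP)$ norm $|\lambda|$, since $b_{j+1}$ is determined before $I_j$. The second has norm at most $\delta|\lambda|$, and it vanishes if $\bar u=0$. As the $e_{j,i}$ have disjoint supports, the assertions about $\|v_\lambda\|$ follow.

Let $\lambda\in S$. By Proposition \ref{prop:decode}(i) and \eqref{vlambda}, $v_\lambda$ is progressive for the filtration of $q$. The same is then true of $V^{\bar u}=q-\int_0^\cdot\Gamma v_\lambda\,dt$, and hence of $\bar u$. Thus $\bar u+v_\lambda$ is admissible.

Conversely, let $\bar u+v_\lambda$ be admissible, and fix $\kappa$. By Lemma \ref{lem:criterion}, $V$ is a function of $q$, and hence so are $V^{\bar u}$ and all the labels. So there are Borel maps $\beta_j$ for which $\bigcap_j\{b_j=\beta_j(q)\}\subset\WW$ has full measure under the law of $V^{\bar u}$. This set has positive $\PP_0$-measure, and therefore positive $\QQ$-measure. Proposition \ref{prop:decode}(ii) forces $\lambda\in O_\kappa$. Hence $\lambda\in S$.
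\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:feedback}(ii)]
Necessity follows from part (i), the zero law being realizable. For sufficiency, use the construction with $E=\R^\nu$ and $\bar u=0$. Whatever the $\eps_j$ are, $G_j(b_{j+1},\lambda)=M_j\lambda$, where the matrix $M_j$ has independent standard normal entries and is known at the end of the passive slot of $I_j$.

Choose $\delta_j>0$, summable over all stages, and $r_j\ge1$ with $\PP(|M_j|>r_j)<\delta_j$. Then choose the $\eps_j$ so that $\sum\eps_jr_j\sum_i\|e_{j,i}\|_\infty<\infty$. This implies \eqref{eps}, so by the preceding proof $v_\lambda$ is admissible exactly when $\lambda\in S$.

By the theorems of Lusin and Tietze, there is a continuous matrix function $M_j'$ of the path up to the end of that passive slot, bounded by $r_j$, with $\PP(M_j'(Y^0)\ne M_j)<2\delta_j$. The law
$$
f_\lambda(t,p)=-\sum\eps_j\sum_{i=1}^{N_j}\big(M_j'(p)\lambda\big)_i\,e_{j,i}(t)
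$$
belongs to $\cC$ and is linear in $\lambda$. By Lemma \ref{lem:dual}, it remains to show that $v'=-f_\lambda(Y^0)$ is admissible if and only if $v=v_\lambda$ is.

The event $\Omega_i=\{v=v'\text{ on }[0,\tau_i]\}$ has probability tending to one, and on it $V^{v'}|_{\tau_i}=V^v|_{\tau_i}$. Suppose that $v$ is admissible, and let $t\ge\tau_i$. On $\Omega_i$, the path $V|_{\tau_i}$ agrees with a Borel function of $V^{v'}|_{\tau_i}$. Only finitely many slots lie after $\tau_i$, on each of them $v'$ is determined by the earlier path of $V$, and $v'$ vanishes outside the slots. By \eqref{shift} and induction over these slots, $V|_t$ agrees on $\Omega_i$ with a Borel function of $V^{v'}|_t$. Letting $i\to\infty$ verifies the condition of Lemma \ref{lem:criterion} for $t>s$, and it is trivial for $t\le s$. So $v'$ is admissible. The converse follows by exchanging $v$ and $v'$.
\end{proof}

\section{The random perturbation}\label{sec:random}

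Assume (R). We prove Theorem \ref{thm:null} (the first case) and Theorem \ref{thm:feedback}(iii) (the second case) together. The two cases differ only in a normalization. The stages and labels are defined anew.

Let $N_j=8^j$ and $\eps_j=2^{-j}$. Going from right to left, group the slots into stages $I_j=(t_{j+1},t_j)$ of $N_j$ slots each. On the $i$th slot of $I_j$, take $\ell_{j,i}$ from Lemma \ref{lem:slots}(b) and a smooth function $w_{j,i}$, compactly supported in that slot, with $(\Gamma^*\ell_{j,i},w_{j,i})=1$. By scaling and duality we can arrange that
\begin{equation}\label{normal}
\begin{aligned}
\|\Gamma^*\ell_{j,i}\|_2&=N_j^{1/2}, & \|w_{j,i}\|_2&\le2N_j^{-1/2} &&\text{in the first case},\\
\|\Gamma^*\ell_{j,i}\|_1&=1, & \|w_{j,i}\|_\infty&\le2 &&\text{in the second case}.
\end{aligned}
\end{equation}
Put
$$
\eta_j(p)=\big(p[\ell_{j,i}]\big)_{i\le N_j},\qquad b_j=\lfloor\eta_j(V)\rfloor.
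$$
The components of $\eta_j(V)$ are independent nondegenerate centered normal variables. So each value of $b_j$ has probability at most $2^{-N_j}$.

The label $b_{j+1}$ is a Borel function of $Y^0|_{t_{j+1}}$. Take compact subsets of finitely many of its level sets and apply Urysohn's lemma. This gives continuous functions $\chi_{j,b}\ge0$ of $p|_{t_{j+1}}$, indexed by $b\in\ZZ^{N_{j+1}}$, such that all but finitely many vanish, $\sum_b\chi_{j,b}\le1$, and the event
$$
\Omega_j=\{\chi_{j,b_{j+1}}(Y^0)=1\}
$$
has probability at least $1-2^{-j}$.

A {\it codebook} is a family $Z$ of vectors $Z_j(b)\in\{-1,1\}^{N_j}$, for $j\ge1$ and $b\in\ZZ^{N_{j+1}}$. Let $\MM$ be the law of independent fair signs on the compact space of codebooks. Define
$$
F^Z(t,p)=\sum_{j\ge1}\eps_j\sum_b\chi_{j,b}(p)\sum_{i=1}^{N_j}Z_{j,i}(b)\,w_{j,i}(t),
\qquad v^Z=F^Z(Y^0).
$$
The $j$th term depends on finitely many signs. By \eqref{normal}, its norm is at most $2\eps_j$, in $\cU_0$ in the first case and in $\cC$ in the second. So $Z\mapsto v^Z\in\cU_0$ is continuous in both cases, and $Z\mapsto F^Z\in\cC$ is continuous in the second.

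\begin{proposition}\label{prop:random}
Let $u\in\cU_0$, and in the second case let $u$ be bounded. Then $u+v^Z\notin\Uad$ for $\MM$-almost every $Z$.
\end{proposition}

\begin{proof}
The set $\mathcal Z=\{Z:u+v^Z\in\Uad\}$ is Borel by Proposition \ref{prop:ambient}. We work on a product space carrying $V$, a codebook $Z$ with law $\MM$, and another $d$-dimensional Brownian motion $V^*$, all independent. Put $y=V^{u+v^Z}$. Below, $c$ denotes constants that depend only on $u$.

{\it Step 1: checking a proposed label.} On $\Omega_j$ we have
$$
\eta_j(y)-b_j=\alpha_j+\eps_jZ_j(b_{j+1}),\qquad
\alpha_j:=\eta_j(V)-b_j+\big((\Gamma^*\ell_{j,i},u)\big)_i.
$$
The vector $\alpha_j$ is a function of $V$. The functions $\Gamma^*\ell_{j,i}$ have disjoint supports, so \eqref{normal} gives $\E|\alpha_j|^2\le cN_j$.

Let $b'$ be any random element of $\ZZ^{N_{j+1}}$ such that $Z_j$ is independent of $(V,b')$. On $\Omega_j$,
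\begin{align*}
&\big\langle\eta_j(y)-b_j,Z_j(b')\big\rangle-\eps_jN_j1_{\{b'=b_{j+1}\}}\\
&\qquad=\big\langle\alpha_j,Z_j(b')\big\rangle+\eps_j\big\langle Z_j(b_{j+1}),Z_j(b')\big\rangle1_{\{b'\ne b_{j+1}\}}.
\end{align*}
Conditioning on $(V,b')$ shows that the right side has second moment at most $2\E|\alpha_j|^2+2\eps_j^2N_j\le cN_j$. Since $\eps_j^2N_j=2^j$, Chebyshev's inequality shows that the equivalence
\begin{equation}\label{test}
\big\langle\eta_j(y)-b_j,Z_j(b')\big\rangle>\tfrac12\eps_jN_j
\quad\Longleftrightarrow\quad b'=b_{j+1}
\end{equation}
holds outside an event of probability at most $c2^{-j}$.

{\it Step 2: decoders.} Let $\beta_j(Z,y)$ be a value of $b_j$ with the largest conditional probability given $(Z_i)_{i\ge j}$ and $y|_{t_j}$, chosen as a Borel function of these arguments only. The family $(Z_i)_{i<j}$ is independent of $(b_j,(Z_i)_{i\ge j},y|_{t_j})$, so conditioning on all of $Z$ gives the same probabilities. For $Z\in\mathcal Z$, the label $b_j$ is a function of $y|_{t_j}$ by Lemma \ref{lem:criterion}. Fubini's theorem therefore yields
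\begin{equation}\label{decoder}
\beta_j(Z,y)=b_j\quad\text{a.s.\ on }\{Z\in\mathcal Z\},\qquad j\ge1.
\end{equation}
Let $\Lambda_j$ be the Borel set of pairs $(Z,p)$ such that
$$
\big\langle\eta_i(p)-\beta_i(Z,p),\,Z_i(\beta_{i+1}(Z,p))\big\rangle>\tfrac12\eps_iN_i
\qquad\text{for all }i\ge j.
$$
By \eqref{decoder}, and by \eqref{test} at each stage $i\ge j$ with $b'=b_{i+1}$,
\begin{equation}\label{pass}
\PP\big((Z,y)\in\Lambda_j,\ \beta_j(Z,y)=b_j\big)\ge\MM(\mathcal Z)-c2^{-j}.
\end{equation}

{\it Step 3: resampling a short interval.} For $l>j$, obtain $y^l$ from $y$ by replacing its increments on $[s,t_l]$ with those of $V^*$. Then $y^l\to y$ uniformly as $l\to\infty$. Given $Z$, the process $y^l$ is a Brownian motion in the filtration of $(V,V^*)$ plus the drift $1_{[s,t_l]^c}\Gamma(u+v^Z)$. By Lemma \ref{lem:entropy}, the laws of $(Z,y)$ and of all $(Z,y^l)$ have bounded relative entropy with respect to $\MM\otimes\PP_0$. Their densities are therefore uniformly integrable.

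The indicator of any Borel set $\Lambda$ can be approximated in $L^1(\MM\otimes\PP_0)$ by continuous functions with values in $[0,1]$. By uniform integrability the approximation is uniform over these laws, and hence
$$
\PP\big(1_\Lambda(Z,y^l)\ne1_\Lambda(Z,y)\big)\to0.
$$
Apply this to $\Lambda_j$ and to the level sets of $\beta_j$. With $b_i^l=\beta_i(Z,y^l)$, inequality \eqref{pass} gives
\begin{equation}\label{pass2}
\liminf_{l\to\infty}\PP\big((Z,y^l)\in\Lambda_j,\ b_j^l=b_j\big)\ge\MM(\mathcal Z)-c2^{-j}.
\end{equation}

{\it Step 4: tracing the labels backward in time.} The variable $b^l_{i+1}$ is a function of $V$, $V^*$ and $(Z_r)_{r>i}$. So Step 1 applies at stage $i$ with $b'=b^l_{i+1}$. Outside an event of probability at most $c2^{-j}$, the resulting equivalences \eqref{test} hold for all $j\le i<l$.

Suppose that they hold and that the event in \eqref{pass2} occurs. For $j\le i<l$ we have $\eta_i(y^l)=\eta_i(y)$. If $b_i^l=b_i$, the definition of $\Lambda_j$ gives the inequality in \eqref{test} at stage $i$, and so $b^l_{i+1}=b_{i+1}$. By induction, $b_l^l=b_l$. Thus
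$$
\liminf_{l\to\infty}\PP(b_l^l=b_l)\ge\MM(\mathcal Z)-c2^{-j}.
$$
But $b_l^l$ is a function of $(Z,V|_s,V^*)$, which is independent of $b_l$. Hence $\PP(b_l^l=b_l)\le2^{-N_l}$. It follows that $\MM(\mathcal Z)\le c2^{-j}$ for every $j$.
\end{proof}

\begin{proof}[\bf Proofs of Theorem \ref{thm:null} and Theorem \ref{thm:feedback}(iii)]
In the first case let $\mathfrak m$ be the law of $v^Z$. It has compact support, and Proposition \ref{prop:random} gives Theorem \ref{thm:null}. In the second case the law of $-F^Z$ has compact support in $\cC$. For $f\in\cC$, Lemma \ref{lem:dual} shows that $f-F^Z$ is realizable exactly when $-f(Y^0)+v^Z$ is admissible. This has probability zero by Proposition \ref{prop:random}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:sde}]
Take $V=Y^0=W$, let $\Gamma$ be the identity, and put $Y^u=V^u=W+\int_0^\cdot u\,dt$. Let $\cU=\cU_0$ be the space of square-integrable processes that are progressive for $W$. Step 1 in the proof of Proposition \ref{prop:ambient} is then unnecessary, and the conclusions of Lemma \ref{lem:slots} hold for any strictly decreasing sequence $\tau_i\to0$. The rest of the proof of Theorem \ref{thm:feedback} applies unchanged.
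\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Under (A1)--(A2), the admissible set of \cite{SX} is either the whole space $\cU_0$, or a residual Haar null subset of it whose sections realize every $G_\delta$ set containing the origin. Condition (R) decides between the two. In both cases a continuous cost has the same infimum over $\Uad$ and over $\cU_0$, so variations may be taken in $\cU_0$. Under (R), the admissibility of a minimizer found in this way needs a separate proof, which in the linear-quadratic problem comes from its linear feedback form.

Our feedback laws depend on the past of the observation and are only shown to be continuous. All Lipschitz laws in $\cC$ are realizable, by the proof of Theorem \ref{thm:feedback}(i). We have not determined for which H\"older classes Theorem \ref{thm:feedback}(iii) remains true.

\end{document}
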